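# Differentially Private Distributed Convex Optimization with Few Messages per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $P$ agents that minimize a sum of convex functions of $n$ variables over the intersection of their local constraint sets, when everything they communicate must be differentially private. If each agent sends $K$ vectors, the private ADMM of Ryu and Kim and the later accelerated methods have an optimization error of order $P/K$. We reduce this term to $\sqrt{\min\{n,P\}}/K$ and keep the privacy error at its minimax order, both up to logarithmic factors. No smoothness or similarity of the agents is assumed. For empirical risk minimization with $m$ records per agent and Gaussian privacy budget $\mu$, near-optimal error is thus reached with $\tilde O(1+m\mu/\sqrt{n+P})$ vectors per agent. This number decreases as agents are added, and it is polylogarithmic once $n+P\ge m^2\mu^2$. The main tool is a variance-reduced centroid method with a Gaussian prior. We also treat strongly convex objectives. Lower bounds show that the convex rate is optimal among all private protocols in high dimension, and nearly optimal among subgradient protocols when there are many agents.

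## 1. Introduction

We study the distributed optimization model

$$
F^*:=\min_{w}\ \sum_{p=1}^P f_p(w)\quad\text{s.t.}\quad w\in\bigcap_{p=1}^P\mathcal W_p. \tag{1.1}
$$

Agent $p$ holds a compact convex set $\mathcal W_p\subset\mathbb R^n$ and a continuous convex function $f_p$ on it. The function depends on a sensitive dataset $\mathcal D_p$, and the set does not. The agents communicate through a server that they do not trust.

Let $\Pi_p$ be the projection onto $\mathcal W_p$, and let $d_p(w):=\|w-\Pi_pw\|$. A global point $w$ gives agent $p$ the feasible local solution $\Pi_pw$. We measure its quality by

$$
\mathcal E(w):=\sum_{p=1}^P f_p(\Pi_pw)-F^*+\gamma\sum_{p=1}^P d_p(w), \tag{1.2}
$$

where $\gamma$ bounds each agent's subgradients and multiplier. This quantity controls both the objective gap and the disagreement among the agents. We ask how small it can be when the total privacy budget is fixed and each agent sends at most $K$ vectors.

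### 1.1. Related literature

Ryu and Kim [1] solve (1.1) with a linearized alternating direction method of multipliers (ADMM) whose local objectives are perturbed. They prove sublinear convergence for a fixed privacy budget per step. Every agent sends one vector in every round.

Lowy and Razaviyayn [2] determined the optimal privacy error without a trusted server. Gao, Lowy, Zhou, and Wright [3] attain it for heterogeneous nonsmooth losses by acceleration on Moreau envelopes. At relative accuracy $\tau$, they use $\tilde O(1/\tau)$ vectors per agent. The optimal $\tau$ is proportional to $P^{-1/2}$, so this count grows as $\sqrt P$. Salgia, Pavlovic, Chi, and Zhao [4] use a cutting-plane method with $\tilde O(n)$ vectors per agent. Cyffers, Bellet, and Basu [5] analyze private ADMM with sampled users.

Without privacy, sampling the summands is the subject of variance reduction [6] and of stochastic primal-dual methods [7, 8]. In high dimension, about $P+\sqrt P/\tau$ proximal calls are necessary and sufficient [9]. For regression and related structured problems, leverage scores allow the dimension to replace the number of summands in accelerated bounds [10]. We obtain such a replacement for arbitrary nonsmooth convex summands, under privacy.

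Our server borrows from centroid methods [11] and from exponential weights with a correction term [12]. The closest regret bounds we know are those for low-regret cutting planes [13] and online inverse optimization [14], which are linear in $n$. The control variates follow the idea of [6].

### 1.2. Contributions

Let $D$ bound the norm of a solution, and let $\Delta$ be the sensitivity of the subgradients. Our main result is a protocol, private with total budget $\mu$, in which every agent sends at most $K$ vectors and

$$
\mathbb E\,\mathcal E(w)=\tilde O\Big(\frac{\gamma D\sqrt{\min\{n,P\}}}{K}+\mathcal F\Big),
\qquad \mathcal F:=\frac{D\Delta\sqrt{nP}}{\mu}. \tag{1.3}
$$

First, for many agents, we give an algorithm whose optimization error depends on $P$ only logarithmically. This is the principal new part. Even without noise, it reaches relative accuracy $\tau$ with $\tilde O(P+\sqrt n/\tau)$ subgradient evaluations.

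Second, for few agents, we adapt the methods of [7, 8] to privacy and local constraints. Restarting either algorithm gives a $1/K^2$ rate for strongly convex objectives, without the bound on the dual iterates assumed in [1].

Third, we prove lower bounds for both terms of (1.3).

### 1.3. Notation and organization of the paper

Norms are Euclidean, $[a]:=\{1,\dots,a\}$, and $f_p'$ is a fixed subgradient selection. We set $\ell:=\lceil\log_2(8PK)\rceil$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors.

Section 2 collects the tools, and Section 3 gives the algorithms. Privacy is analyzed in Section 4 and convergence in Section 5. Section 6 states the lower bounds, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Differential privacy

In a protocol, the server chooses who speaks next from the public history. The transcript consists of all messages and the server's randomness, and it determines the output.

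**Definition 2.1** (Gaussian differential privacy [16]). A protocol is $\mu$-GDP if, whenever one agent's dataset is replaced by a neighboring one, the two laws of the transcript are obtained from $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ by a common randomized map.

This implies $(\bar\epsilon,\bar\delta)$-DP with $\bar\epsilon=\mu^2/2+\mu\sqrt{2\ln(1/\bar\delta)}$. By data processing, the two laws have Kullback–Leibler (KL) divergence at most $\mu^2/2$ and $\chi^2$ divergence at most $e^{\mu^2}-1$.

**Lemma 2.2** ([16]). Suppose that adaptively chosen vectors with Euclidean sensitivities $\Delta_i$ are released with independent noises $\mathcal N(0,\sigma_i^2\mathbb I)$, where $\Delta_i$ and $\sigma_i$ are fixed. The result is $(\sum_i\Delta_i^2/\sigma_i^2)^{1/2}$-GDP. A $\mu$-GDP protocol is $j\mu$-GDP with respect to $j$ successive neighboring changes.

As in [1], we calibrate the noise to the subgradients. For all neighboring datasets and all $z\in\mathcal W_p$, we require

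$$
\|f_p'(z;\mathcal D_p)-f_p'(z;\mathcal D_p')\|\le\Delta. \tag{2.1}
$$

### 2.2. Log-concave distributions

**Lemma 2.3** ([17, 18]).

1. Linear images of log-concave distributions are log-concave.
2. A centered real log-concave variable $Z$ with standard deviation $\omega$ satisfies $\mathbb E|Z|\ge c\omega$ and $\mathbb P(|Z|>r\omega)\le e^{1-r}$ for all $r>0$.
3. A density proportional to $\exp(-n\|u\|^2/(2D^2))$ times a log-concave function has covariance at most $(D^2/n)\mathbb I$.

## 3. Differentially private algorithms with sampled agents

### 3.1. The proposed algorithm for many agents

When queried at $x$, agent $p$ computes

$$
g_p(x):=f_p'(\Pi_px)+2\gamma\,\frac{x-\Pi_px}{d_p(x)},
$$

where the fraction is zero if $x\in\mathcal W_p$. The data are therefore used only at feasible points. The agent also stores an average $h_p$ of earlier values of $g_p$.

The server keeps a density on $X:=\{u:\|u\|\le D\}$. It updates the density with the concave function

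$$
\psi(r):=r-\kappa|r|,\qquad \kappa:=1/200.
$$

Appendix A fixes absolute constants $c_0$, $C_1$, and $C_2$. In terms of these, let

$$
k:=\Big\lfloor\frac{K}{5C_1\ell}\Big\rfloor,\qquad N:=kP,\qquad J:=C_1n\ell,\qquad b:=\Big\lceil\frac{N}{n\ell}\Big\rceil.
$$

For each epoch $s\in[\ell]$, let

$$
\epsilon_s:=2^{\ell-s}C_2D\Big(\frac{\gamma\sqrt n\,\ell}{k}+\frac{\Delta\sqrt{nP\ell}}{\mu}\Big),\quad
\sigma_s:=2^{\ell-s}\,\frac{5\sqrt{C_1k}\,\Delta}{\mu},\quad
\eta_s:=\frac{30n\ell}{k\epsilon_s}. \tag{3.1}
$$

**Algorithm 1** (private centroid method with control variates). Each agent starts with $h_p=g_p(0)$. Epoch $s=1,\dots,\ell$ consists of the following steps, in which all noises are independent.

1. The server draws $J$ lists of $b$ agents, with all entries independent and uniform. If an agent occurs more than $4C_1k$ times, the algorithm aborts and returns $0$.
2. Each agent sends $h_p+\mathcal N(0,\sigma_s^2\mathbb I/k)$. Let $\hat h$ be the mean of these messages. The server sets $\pi_1(u)\propto\exp(-n\|u\|^2/(2D^2))$ on $X$.
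3. For $j=1,\dots,J$, as long as fewer than $N$ replies have been accepted in this epoch:
   - The server computes the mean $x_j$ and covariance $\Sigma_j$ of $\pi_j$. It sends $x_j$ to the agents in list $j$.
   - For each entry $p$ of the list, agent $p$ replies with $g_p(x_j)-h_p+\mathcal N(0,\sigma_s^2\mathbb I)$.
   - Starting from $V_j=0$, the server accepts replies in list order. For each one, it adds the reply plus $\hat h$ to $V_j$. It stops when $\eta_s^2V_j^\top\Sigma_jV_j\ge c_0^2$, when the epoch has $N$ accepted replies, or when the list ends. Any remaining replies are discarded.
   - The server sets $\pi_{j+1}(u)\propto\pi_j(u)\exp\big(\eta_s\psi(\langle V_j,x_j-u\rangle)\big)$.
4. Each agent with an accepted reply replaces $h_p$ by the mean of $g_p(x_j)$ over its accepted replies.

The output is the mean of the query points over the accepted replies of the last epoch.

Each agent sends at most $\ell(4C_1k+1)\le K$ vectors.

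The Gaussian prior keeps the standard deviation in every direction below $D/\sqrt n$. This permits a learning rate $\sqrt n$ times larger than the diameter alone would allow. The kink in $\psi$ makes the regret depend on absolute differences between affine minorants. These can be bounded by nonnegative slacks that shrink from epoch to epoch, so no smoothness is needed.

### 3.2. The proposed algorithm for few agents

Here one agent at a time takes an ADMM step, and the server takes an optimistic gradient step [15]. For this algorithm, let

$$
k:=\lfloor K/2\rfloor,\quad T:=kP,\quad \sigma^2:=\frac{2k\Delta^2}{\mu^2},\quad
\rho:=\frac{\sqrt{P(6\gamma^2+kn\sigma^2)}}{D},\quad \eta:=\frac1{2\rho P}.
$$

**Algorithm 2** (private randomized ADMM). The server draws independent uniform agents $p_1,\dots,p_T$. If an agent occurs more than $2k$ times, the algorithm aborts and returns $0$. Otherwise, set $\lambda_p^1=0$ for all $p$. For $t=1,\dots,T$:

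1. The server sets $h^t:=\sum_p\lambda_p^t$ and $w^t:=-\eta\big(h^t+\sum_{i<t}g^i\big)$.
2. Agent $p=p_t$ computes
$$
z_p^t:=\arg\min_{z\in\mathcal W_p}\ f_p(z)-\langle\lambda_p^t,z\rangle+\frac\rho2\|w^t-z\|^2 \tag{3.2}
$$
and sends $\delta^t:=\rho(w^t-z_p^t)+\mathcal N(0,\sigma^2\mathbb I)$.
3. The vector $\delta^t$ is added to $\lambda_{p_t}$, and the other multipliers are unchanged. The server sets $g^t:=h^t+P\delta^t$.

The output is $T^{-1}\sum_tw^t$.

### 3.3. Comparison with the existing DP algorithms

The table gives the errors in our notation, without logarithmic factors. The results of [3, 4] concern population risk, and we omit their statistical term.

| Method | Error with $K$ vectors per agent |
|---|---|
| Linearized ADMM [1], best tuning | $P\gamma D/K+\sqrt P\,\mathcal F$ |
| Acceleration with smoothing [2, 3] | $P\gamma D/K+\mathcal F$ |
| Noisy subgradient descent with sampled agents | $\gamma D\sqrt{P/K}+\mathcal F$ |
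| Cutting planes [4] | $\mathcal F$, once $K\gtrsim n$ |
| This paper | $\sqrt{\min\{n,P\}}\,\gamma D/K+\mathcal F$ |

For the first row, we fix the total budget, optimize the step sizes, and allow arbitrarily many local updates. The proofs in [1] use stacked primal and dual vectors, whose norms are of order $\sqrt PD$ and $\sqrt P\gamma$.

For empirical risk minimization with $m$ records per agent, $\gamma/\Delta$ is of order $m$ (see Section 6). The best of the earlier methods then reaches error $\tilde O(\mathcal F)$ with

$$
\tilde O\big(1+\min\{m\mu\sqrt{P/n},\ m^2\mu^2/n,\ n\}\big)
$$

vectors per agent. We need $\tilde O(1+m\mu/\sqrt{n+P})$. For example, when $\mu=1$, $n=m$, and $P=m^2$, the count falls from order $m$ to a power of $\log m$.

The gain is in messages, not in sequential rounds. Algorithm 1 uses $O(n\ell^2)$ rounds, about as many as a cutting-plane method, and Algorithm 2 uses at most $PK/2$. We treat the centroids, covariances, and local subproblems as exactly computed. Our messages are dual vectors rather than the feasible points sent in [1], although the returned local solutions are feasible.

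## 4. Privacy analysis

**Theorem 4.1.** Under (2.1), Algorithms 1 and 2 are $\mu$-GDP.

*Proof.* Condition on the sampled agents, which do not depend on the data, and fix $p$. Given the public history, the other agents' messages do not depend on $\mathcal D_p$.

In Algorithm 1, the history determines the query points and the accepted replies. Thus $h_p$ is an average of $g_p$ at public points with public weights, and its sensitivity is at most $\Delta$. The sensitivity of $g_p(x_j)-h_p$ is at most $2\Delta$. By Lemma 2.2, the squared privacy parameter is at most

$$
\sum_{s=1}^{\ell}\frac{(k+16C_1k)\Delta^2}{\sigma_s^2}\le\frac43\cdot\frac{17}{25}\,\mu^2\le\mu^2.
$$

In Algorithm 2, $w^t$ and $\lambda_p^t$ are public. Integrating (2.1) along segments shows that the difference of two neighboring objectives is $\Delta$-Lipschitz on $\mathcal W_p$. Let $z$ and $z'$ be the corresponding minimizers in (3.2). Adding their strong convexity inequalities gives $\rho\|z-z'\|^2\le\Delta\|z-z'\|$. Each of the at most $2k$ messages therefore has sensitivity at most $\Delta$, and $2k\Delta^2/\sigma^2=\mu^2$. ∎

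## 5. Convergence analysis

### 5.1. Assumptions

**Assumption 5.1.** There are public numbers $\gamma,D>0$ and a solution $w^*$ of (1.1) with the following properties.

1. $\|f_p'(z)\|\le\gamma$ for all $p$ and all $z\in\mathcal W_p$.
2. There are multipliers with $\sum_p\lambda_p^*=0$ and $\|\lambda_p^*\|\le\gamma/2$ such that $w^*$ minimizes $f_p-\langle\lambda_p^*,\cdot\rangle$ over $\mathcal W_p$ for every $p$.
3. $\|w^*\|\le D$.

These conditions follow from those of [1] when the origin is placed in $\mathcal W_1$. We bound each multiplier separately, whereas [1] bounds the stacked vector. For the same $\gamma$, the quantity (1.2) dominates the error measure of [1] at the local solutions $\Pi_pw$.

**Lemma 5.2.** Suppose that Assumption 5.1 holds and every $f_p$ is $\alpha$-strongly convex, with $\alpha\ge0$. For all $w$ and all $z_p\in\mathcal W_p$,

$$
\frac\gamma2\sum_pd_p(w)+\frac\alpha2\sum_p\|\Pi_pw-w^*\|^2\ \le\ \mathcal E(w)\ \le\ \sum_p\big[f_p(z_p)+2\gamma\|w-z_p\|\big]-F^*. \tag{5.1}
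$$

*Proof.* The second assumption gives

$$
f_p(\Pi_pw)-f_p(w^*)\ge\langle\lambda_p^*,\Pi_pw-w^*\rangle+\frac\alpha2\|\Pi_pw-w^*\|^2.
$$

The inner products sum to $\sum_p\langle\lambda_p^*,\Pi_pw-w\rangle\ge-\frac\gamma2\sum_pd_p(w)$. This proves the left inequality. The right one holds because $f_p$ is $\gamma$-Lipschitz and both $d_p(w)$ and $\|\Pi_pw-z_p\|$ are at most $\|w-z_p\|$. ∎

In particular, $|\sum_pf_p(\Pi_pw)-F^*|\le\mathcal E(w)\le2P\gamma\|w-w^*\|$.

### 5.2. Main results

**Theorem 5.3.** Suppose that Assumption 5.1 holds, $P\ge n+\ell$, and $K\ge C\ell^2$. With probability at least $1-(PK)^{-2}$, the output of Algorithm 1 satisfies

$$
\mathcal E(w)\le CD\Big(\frac{\gamma\sqrt n\,\ell^2}{K}+\frac{\Delta\sqrt{nP\ell}}{\mu}\Big).
$$

The same bound holds in expectation.

*Proof.* See Appendix A. ∎

**Theorem 5.4.** Suppose that Assumption 5.1 holds and $K\ge C\ell$. The output of Algorithm 2 satisfies

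$$
\mathbb E\,\mathcal E(w)\le CD\Big(\frac{\gamma\sqrt P}{K}+\frac{\Delta\sqrt{nP}}{\mu}\Big).
$$

*Proof.* See Appendix B. ∎

Using Algorithm 1 when $P\ge n+\ell$ and Algorithm 2 otherwise proves (1.3) for all $n$ and $P$ and all $K\ge C\ell^2$. Consequently,

$$
K=\tilde O\Big(1+\frac{\gamma\mu}{\Delta\sqrt{n+P}}\Big)
$$

vectors per agent suffice for expected error $O(\sqrt\ell\,\mathcal F)$.

**Theorem 5.5.** Suppose that (2.1) and Assumption 5.1 hold, every $f_p$ is $\alpha$-strongly convex with $\alpha>0$, and $K\ge C\ell^3$. There is a $\mu$-GDP protocol with at most $K$ vectors per agent such that

$$
\mathbb E\,\mathcal E(w)=\tilde O\Big(\frac{\gamma^2\min\{n,P\}}{\alpha PK^2}+\frac{n\Delta^2}{\alpha\mu^2}\Big).
$$

*Proof.* See Appendix C. ∎

## 6. Lower bounds

The lower bounds hold already for empirical risk minimization. All agents share one feasible set inside the ball of radius $D$. Each $f_p$ is the mean of $m$ convex $L$-Lipschitz losses on $\mathbb R^n$, and neighboring datasets differ in one loss. Thus $\Delta=2L/m$.

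We may take $\gamma=4L$. Indeed, choose subgradients at $w^*$ whose negative sum is normal to the feasible set. Subtracting their mean from each of them gives multipliers of norm at most $2L$.

**Theorem 6.1.** Let $\mu\le1$, and let $\mathcal R$ be the worst-case expected error of a protocol on this class.

1. If the protocol is $\mu$-GDP and $n\ge C$, then $\mathcal R\ge c\min\{PLD,\mathcal F\}$.
2. Suppose that the protocol accesses each $f_p$ only through values and subgradients at no more than $K$ points. If $4K\le n\le P$, then $\mathcal R\ge cLD\sqrt n/K$.
3. Suppose that the protocol is $\mu$-GDP and each agent sends at most $K$ messages, of any form and length. If $P\ge2$ and $n\ge CK^3\ln(2mK)$, then
$$
\mathcal R\ge\frac{cLD}{K}\sqrt{\min\Big\{P,\ \frac{n}{K^3\ln(2mK)}\Big\}}.
$$

*Proof.* See Appendix D. ∎

Part 1 is the known privacy floor [2], which we prove for our privacy definition for completeness. By part 2, the optimization term in Theorem 5.3 is optimal for subgradient protocols up to logarithms. By part 3, the optimization term in Theorem 5.4 is optimal for all private protocols when $n\ge CPK^3\ln(2mK)$.

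Part 3 also shows that the threshold for polylogarithmic communication is the right one. Let $Q:=m\mu/\sqrt{n+P}$. Error $\tilde O(\mathcal F)$ requires $K=\tilde\Omega(\min\{Q^{2/5},n^{1/3}\})$, while $K=\tilde O(1+Q)$ suffices.

## 7. Conclusion

We have shown that the optimization error in private constrained distributed optimization need not grow linearly with the number of agents. At near-optimal privacy error, the factor $P$ can be replaced by $\sqrt{\min\{n,P\}}$. A larger population then reduces the communication required of each member.

For unrestricted protocols in moderate dimension, our upper and lower bounds on the optimization error differ by up to $\tilde O(K^{3/2})$. We have not closed this gap. The analysis also does not cover pure differential privacy or population risk.

## Appendix A. Proof of Theorem 5.3

### A.1. Preliminaries

#### A.1.1. Some constants

The function $\psi$ is concave and positively homogeneous. Hence $\psi(r+r')\ge\psi(r)+\psi(r')$. Also $|\psi(r)|\le2|r|$.

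**Lemma A.1.** There are $c_0,c_1\in(0,1)$ with the following property. If $Z$ is centered and log-concave with standard deviation $\omega\le2c_0$, then $\mathbb Ee^{\psi(Z)}\le1$. If in addition $\omega\ge c_0$, then $\mathbb Ee^{\psi(Z)}\le e^{-c_1}$.

*Proof.* For $\omega\le1/4$, Taylor's formula and Lemma 2.3 give

$$
\mathbb Ee^{\psi(Z)}\le1-\kappa\,\mathbb E|Z|+2\,\mathbb E\big[Z^2e^{2|Z|}\big]\le1-c\kappa\omega+C\omega^2.
$$

Choose $c_0\le1/8$ so that this is at most $1-c\kappa\omega/2$ for $\omega\le2c_0$. Then take $c_1:=c\kappa c_0/2$. ∎

Set $C_1:=\lceil70/c_1\rceil$. The constant $C_2$ will be large, and the generic constants in Sections A.1–A.4 do not depend on it.

The hypothesis on $K$ makes $k$ a sufficiently large multiple of $\ell$. Therefore $N\ge(n+\ell)\ell$ and $bJ\le2C_1N$. We drop the epoch index from now on. By (3.1),

$$
\gamma D\sqrt n\,\ell+D\sigma\sqrt{Nn\ell}\le\frac{C}{C_2}\,k\epsilon. \tag{A.1}
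$$

#### A.1.2. Affine minorants

Define

$$
\varphi_{p,x}(u):=f_p(\Pi_px)+\langle g_p(x),u-\Pi_px\rangle,\qquad
\bar f_p(u):=f_p(\Pi_pu)+3\gamma d_p(u).
$$

The subgradient and projection inequalities give $\varphi_{p,x}\le f_p$ on $\mathcal W_p$. Since $\|g_p\|\le3\gamma$ and $\|f_p'\|\le\gamma$, we obtain

$$
\varphi_{p,x}\le\bar f_p\ \text{ on }\mathbb R^n,\qquad
\varphi_{p,x}(x)\ge f_p(\Pi_px)+\gamma d_p(x). \tag{A.2}
$$

Let $\bar{\mathcal E}:=\sum_p\bar f_p-F^*$. By (5.1), $0\le\mathcal E\le\bar{\mathcal E}\le5\mathcal E$.

For $x,u\in X$, we have $\|\Pi_px-w^*\|\le2D$, $\|u-\Pi_px\|\le4D$, and $d_p(u)\le2D$. Thus

$$
|\varphi_{p,x}(u)-f_p(w^*)|\le14\gamma D,\qquad |\bar f_p(u)-f_p(w^*)|\le8\gamma D. \tag{A.3}
$$

The vector $h_p$ is an average of vectors $g_p(x)$. Let $a_p$ be the same average of the functions $\varphi_{p,x}$, so that $\nabla a_p=h_p$. Define the slacks

$$
R_p:=\bar f_p-a_p\ge0,\qquad R:=\sum_pR_p.
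$$

We show by induction that, with high probability, every epoch begins with

$$
R(u)\le8\,\mathcal E(u)+\epsilon\qquad\text{for all }u\in X. \tag{A.4}
$$

This holds in the first epoch, because (A.3) gives $R\le22P\gamma D\le\epsilon_1$.

### A.2. Inequalities for a fixed epoch

Condition on the earlier epochs and assume (A.4). Since $bJ/P\le2C_1k$, Chernoff's inequality bounds the probability of aborting by $Pe^{-2C_1k/3}\le e^{-4\ell}$. We count this as a failure and analyze the epoch without the abort rule.

Number the accepted replies $t=1,\dots,N'$, where $N'\le N$. Reply $t$ comes from agent $p_t$ in round $j(t)$. It has noise $\xi_t$ and query point $y_t:=x_{j(t)}$. Write $\hat h=P^{-1}\sum_ph_p+\xi_0$, so that $\xi_0\sim\mathcal N(0,\sigma^2\mathbb I/N)$.

The list position of the next accepted reply depends only on $\xi_0$ and the earlier accepted replies. Hence the pairs $(p_t,\xi_t)$ are independent, with $p_t$ uniform and $\xi_t$ an independent Gaussian. Moreover, $j(t)$ and $y_t$ are predictable. If $N'<N$, extend the sequence of pairs to length $N$ by fresh draws. Let $\mathbb E_t$ denote expectation given $\xi_0$ and the pairs before $t$.

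Set $B_t:=\bar f_{p_t}-\varphi_{p_t,y_t}\ge0$, and define the affine function

$$
e_t:=\varphi_{p_t,y_t}-a_{p_t}+\frac1P\Big(\sum_pa_p-F^*\Big)
=R_{p_t}-B_t+\frac{\bar{\mathcal E}-R}{P}. \tag{A.5}
$$

The vector added to $V_{j(t)}$ is $v_t:=\nabla e_t+\xi_t+\xi_0$.

Let $Y_t:=e_t(y_t)$. By (A.3), $|Y_t|\le42\gamma D$. By (A.2), $\mathbb E_tB_t(y_t)\le(\bar{\mathcal E}-\mathcal E)(y_t)/P\le4\mathcal E(y_t)/P$. The two expressions in (A.5), together with (A.2) and (A.4), now give

$$
\mathbb E_tY_t\ge\frac{\mathcal E(y_t)}P,\qquad
\mathbb E_t|Y_t|\le\frac{2R(y_t)+9\mathcal E(y_t)}P\le\frac{25\mathcal E(y_t)+2\epsilon}P. \tag{A.6}
$$

Each of the following four events fails with probability at most $e^{-4\ell}$.

**(a)** Every agent occurs between $(1-\kappa)k$ and $(1+\kappa)k$ times among $p_1,\dots,p_N$. This follows from Chernoff's inequality.

**(b)** We have $\|\xi_t\|\le C\sigma\sqrt{n+\ell}$ for all $t\in[N]$, and $\|\xi_0\|\le C\sigma\sqrt{(n+\ell)/N}$. This follows from Gaussian concentration.

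**(c)** For all $u\in X$,

$$
\sum_j\Big|\sum_{t:\,j(t)=j}\langle\xi_t,x_j-u\rangle\Big|\le CD\sigma\sqrt{Nn\ell}.
$$

To prove this, fix signs $\chi\in\{\pm1\}^J$ and a unit vector $v$. The sums

$$
\sum_{t\le N'}\chi_{j(t)}\langle\xi_t,y_t\rangle\quad\text{and}\quad\sum_{t\le N'}\chi_{j(t)}\langle\xi_t,Dv\rangle
$$

are stopped martingales with conditionally Gaussian increments. Each exceeds $D\sigma\sqrt{2Nr}$ with probability at most $e^{-r}$. Take $r=C(J+n+\ell)$. A union bound over the signs, and over a $1/2$-net of the sphere with at most $5^n$ points, proves the claim.

**(d)** We have

$$
\sum_{t\le N'}\psi(Y_t)\ge\frac3{4P}\sum_{t\le N'}\mathcal E(y_t)-4\kappa k\epsilon-C\gamma D\ell.
$$

To prove this, let $\theta:=\kappa/(168\gamma D)$. We have $\psi(Y_t)^2\le168\gamma D|Y_t|$, and $e^r\le1+r+r^2$ for $|r|\le1$. Therefore

$$
\mathbb E_te^{-\theta\psi(Y_t)}\le\exp\big(-\theta(\mathbb E_tY_t-2\kappa\,\mathbb E_t|Y_t|)\big).
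$$

Apply Markov's inequality to the resulting stopped supermartingale, and then use (A.6).

For the rest of the epoch, assume (a)–(d).

### A.3. Upper bound

Let $\Psi(u):=\sum_j\psi(\langle V_j,x_j-u\rangle)$. Let $J'$ count the rounds that end with $\eta^2V_j^\top\Sigma_jV_j\ge c_0^2$.

By (b), $\|v_t\|\le9\gamma+C\sigma\sqrt{n+\ell}$. Using (A.1) and $N\ge(n+\ell)\ell$, we obtain

$$
\eta D\|v_t\|\le C\sqrt n/C_2\le c_0\sqrt n \tag{A.7}
$$

for large $C_2$. Since $\psi$ is concave, Lemma 2.3 gives $\Sigma_j\preceq(D^2/n)\mathbb I$. Thus one accepted reply changes $\eta(V_j^\top\Sigma_jV_j)^{1/2}$ by at most $c_0$. By the stopping rule, its final value is at most $2c_0$.

For fixed $V_j$ and $u\sim\pi_j$, this value is the standard deviation of the centered log-concave variable $\eta\langle V_j,x_j-u\rangle$. Multiplying the normalizing constants of the updates and applying Lemma A.1 gives

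$$
\int_Xe^{\eta\Psi(u)}\pi_1(u)\,du\le e^{-c_1J'}. \tag{A.8}
$$

Now fix $u\in X$, and consider the set $(1-\frac1{4N})u+\frac1{4N}X\subset X$. The density $\pi_1$ varies by a factor of at most $e^{n/2}$ on $X$, so this set has mass at least $e^{-n/2}(4N)^{-n}$. By (A.7), $\eta\Psi$ is $(2N\sqrt n/D)$-Lipschitz. On this set it is therefore at least $\eta\Psi(u)-\sqrt n$. It follows from (A.8) that

$$
\Psi(u)+\frac{c_1J'}\eta\le\frac{n/2+\sqrt n+n\ln(4N)}\eta\le\frac{3n\ell}\eta=\frac{k\epsilon}{10}. \tag{A.9}
$$

### A.4. Lower bound

Since $e_t$ is affine, $\langle\nabla e_t,y_t-u\rangle=Y_t-e_t(u)$. Superadditivity of $\psi$, together with (b) and (c), gives

$$
\Psi(u)\ge\sum_{t\le N'}\big[\psi(Y_t)+\psi(-e_t(u))\big]-CD\sigma\sqrt{Nn\ell}.
$$

Here the contribution of $\xi_0$ is at most $4DN\|\xi_0\|$ and is included in the last term. Combine this inequality with (d), (A.1), and (A.9). For large $C_2$ and every $u\in X$,

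$$
\frac3{4P}\sum_{t\le N'}\mathcal E(y_t)+\sum_{t\le N'}\psi(-e_t(u))+\frac{c_1J'}\eta\le\frac{k\epsilon}5. \tag{A.10}
$$

Applying superadditivity to the second expression in (A.5) also gives

$$
\psi(-e_t)\ge(1-\kappa)\Big(B_t+\frac RP\Big)-(1+\kappa)\Big(R_{p_t}+\frac{\bar{\mathcal E}}P\Big). \tag{A.11}
$$

### A.5. Completing the induction

We first show that $N'=N$. We have $\bar{\mathcal E}(w^*)=0$ and $R(w^*)\le\epsilon$. By (a) and (A.11), $\sum_t\psi(-e_t(w^*))\ge-2k\epsilon$. Then (A.10) yields $c_1J'\le2.2\,\eta k\epsilon=66n\ell$.

At most $N/b\le n\ell$ rounds accept a whole list. If $N'<N$, then all $J$ rounds took place, and each of them either accepted a whole list or is counted by $J'$. This would give $J\le67n\ell/c_1$, contrary to the choice of $C_1$.

Let $R_p^+$ and $R^+$ be the slacks after step 4. Each $R_p^+$ is the mean of the functions $B_t$ with $p_t=p$. By (a),

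$$
\sum_tB_t\ge(1-\kappa)kR^+,\qquad\sum_tR_{p_t}\le(1+\kappa)kR.
$$

These inequalities hold at all points simultaneously, because the slacks are nonnegative. Summing (A.11) therefore gives

$$
\sum_t\psi(-e_t)\ge k\big(0.99R^+-4\kappa R-6\mathcal E\big).
$$

Substituting this and (A.4) into (A.10), we obtain

$$
\frac3{4N}\sum_{t=1}^N\mathcal E(y_t)+0.99R^+(u)\le6.16\,\mathcal E(u)+0.22\,\epsilon\qquad\text{for all }u\in X. \tag{A.12}
$$

Hence $R^+\le8\mathcal E+\epsilon/2$, which is (A.4) for the next epoch.

In the last epoch, apply (5.1) to the output $w=N^{-1}\sum_ty_t$ with $z_p=N^{-1}\sum_t\Pi_py_t$. Jensen's inequality and (A.12) at $u=w^*$ give

$$
\mathcal E(w)\le\frac1N\sum_t\Big[\mathcal E(y_t)+\gamma\sum_pd_p(y_t)\Big]\le\frac3N\sum_t\mathcal E(y_t)\le\epsilon_\ell.
$$

This is the stated bound. The total failure probability is at most $5\ell e^{-4\ell}\le(PK)^{-2}$. The output always lies in $X$, where $\mathcal E\le4P\gamma D$, so the bound in expectation follows. ∎

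## Appendix B. Proof of Theorem 5.4

### B.1. Inequalities for a fixed iteration

The algorithm aborts with probability at most $Pe^{-k/3}\le(PK)^{-2}$, and $\mathcal E(0)\le2P\gamma D$. Since $\mathcal E\ge0$, it suffices to analyze the algorithm without the abort rule. Let $\mathbb E_t$ denote expectation given the first $t-1$ iterations.

Define $z_p^t$ by (3.2) for every $p$, whether or not $p$ is selected. Put

$$
r_p^t:=w^t-z_p^t,\qquad y_p^t:=\lambda_p^t+\rho r_p^t,\qquad\delta_p^t:=\lambda_p^{t+1}-\lambda_p^t.
$$

Optimality in (3.2) gives

$$
f_p(z_p^t)-f_p(w^*)\le\langle y_p^t,w^t-w^*\rangle-\langle y_p^t,r_p^t\rangle. \tag{B.1}
$$

Uniform sampling gives

$$
\mathbb E_t\delta_p^t=\frac{\rho r_p^t}P,\qquad
\mathbb E_t\|\delta_p^t\|^2=\frac{\rho^2\|r_p^t\|^2+n\sigma^2}P,\qquad
\mathbb E_tg^t=\sum_py_p^t. \tag{B.2}
$$

With $\hat w^t:=-\eta\sum_{i<t}g^i$, expanding squares gives

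$$
\langle g^t,w^t-w^*\rangle\le\frac{\|\hat w^t-w^*\|^2-\|\hat w^{t+1}-w^*\|^2}{2\eta}+\frac\eta2\|g^t-h^t\|^2. \tag{B.3}
$$

### B.2. Taking expectation

Let $U_p:=\mathbb E\sum_t\|r_p^t\|^2$ and $\Lambda_p:=\mathbb E\|\lambda_p^{T+1}\|^2$. Summing (B.3) and using (B.2), we obtain

$$
\mathbb E\sum_{t,p}\langle y_p^t,w^t-w^*\rangle\le\rho PD^2+\frac1{4\rho}\sum_p(\rho^2U_p+Tn\sigma^2). \tag{B.4}
$$

Telescoping $\|\lambda_p^t\|^2$ gives

$$
-\mathbb E\sum_t\langle y_p^t,r_p^t\rangle=-\frac{P\Lambda_p}{2\rho}-\frac{\rho U_p}2+\frac{Tn\sigma^2}{2\rho}. \tag{B.5}
$$

Let $M_p:=\sum_t(\delta_p^t-\mathbb E_t\delta_p^t)$. Then $\sum_tr_p^t=(P/\rho)(\lambda_p^{T+1}-M_p)$, and $\mathbb E\|M_p\|^2\le(\rho^2U_p+Tn\sigma^2)/P$. The inequality $2\gamma\|\lambda-M\|\le6\gamma^2+\|\lambda\|^2/2+\|M\|^2/4$ therefore gives

$$
2\gamma\,\mathbb E\Big\|\sum_tr_p^t\Big\|\le\frac{6P\gamma^2}\rho+\frac{P\Lambda_p}{2\rho}+\frac{\rho^2U_p+Tn\sigma^2}{4\rho}. \tag{B.6}
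$$

Apply (5.1) with $z_p=T^{-1}\sum_tz_p^t$, followed by Jensen's inequality and (B.1). When (B.4)–(B.6) are added, the terms in $U_p$ and $\Lambda_p$ cancel. Dividing by $T=kP$ leaves

$$
\mathbb E\,\mathcal E(w)\le\frac1k\Big(\rho D^2+\frac{P(6\gamma^2+kn\sigma^2)}\rho\Big)
\le2D\sqrt P\Big(\frac{\sqrt6\,\gamma}k+\frac{\sqrt{2n}\,\Delta}\mu\Big).
$$

The same proof works for a random origin whose mean squared distance from $w^*$ is at most $D^2$. ∎

## Appendix C. Proof of Theorem 5.5

Use $I:=\lceil\log_2\ell\rceil+1$ stages. Each runs the appropriate algorithm with budget $\mu/\sqrt I$ and $K':=\lfloor K/I\rfloor-1$ vectors per agent. Write its error bound for radius $D$ as $AD$, where

$$
\frac{\gamma}{K'}\le A=\tilde O\Big(\frac{\gamma\sqrt{\min\{n,P\}}}{K}+\frac{\Delta\sqrt{nP}}{\mu}\Big).
$$

Strong convexity and the subgradient bound show that every $\mathcal W_p$ has diameter at most $D_1:=2\gamma/\alpha$. Start from a point of $\mathcal W_1$. If $A\ge P\gamma$, this point already has error at most $2P\gamma D_1\le4A^2/(\alpha P)$, and we return it.

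Otherwise, put $D_\infty:=2A/(\alpha P)$ and $D_{i+1}:=\sqrt{D_\infty D_i}$. Stage $i$ uses radius $D_i$. After it returns $w$, the next origin is $\bar z:=P^{-1}\sum_p\Pi_pw$. Computing $\bar z$ costs one vector per agent and no privacy. By (5.1),

$$
\|\bar z-w^*\|^2\le\frac{2\mathcal E(w)}{\alpha P}.
$$

Thus $D_{i+1}$ is a valid radius. This holds in mean square for Algorithm 2, and on the success event for Algorithm 1.

Since $D_1/D_\infty\le PK\le2^\ell$, we have $D_I\le2D_\infty$. The final error is therefore at most $4A^2/(\alpha P)$.

For Algorithm 1, some stage fails with probability at most $I(PK')^{-2}$. Every output lies within $2D_1$ of $w^*$, so failures add at most $8IA^2/(\alpha P)$ to the expectation. Privacy follows from Lemma 2.2. ∎

## Appendix D. Proof of Theorem 6.1

The agents share their feasible set, so we may project the output onto it and bound the objective gap.

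### D.1. The privacy floor

Take the ball of radius $D$ as the feasible set. Draw $v$ uniformly from a $1/2$-separated set of at least $e^{cn}$ unit vectors. Each record has either loss zero or the *active* loss $-L\langle v,\cdot\rangle$.

Let $\theta:=\theta_0\sqrt{n/P}/\mu$, where $\theta_0$ is a small constant. If $\theta\ge1$, give each agent $\min\{m,\lfloor\theta\rfloor\}$ active records. If $\theta<1$, give each agent one active record independently with probability $\theta$. For large $n$, there are at least $P\min\{m,\theta\}/2$ active records with probability at least $3/4$.

Given $v$, the likelihood ratio of the transcript against the all-zero input factors over the agents. Its KL divergence is therefore a sum of $P$ divergences, each between two inputs that differ at one agent. When $\theta\ge1$, each is at most $\theta^2\mu^2/2$ by group privacy. When $\theta<1$, each is at most $\theta^2(e^{\mu^2}-1)$ by the $\chi^2$ bound and convexity.

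The sum is at most $2\theta_0^2n$. By Fano's inequality, $\|w/D-v\|\ge1/4$ with probability at least $1/2$. On this event, $1-\langle v,w/D\rangle\ge1/32$, so every active record contributes at least $LD/(32m)$ to the gap. This proves part 1.

### D.2. Subgradient protocols

We use a direct sum of the classical instance of [19]. Give each of $G:=\lfloor n/(4K)\rfloor$ agents its own block $[-1,1]^{4K}$ and the function $\max_i\chi_ix_i$, with independent uniform signs. Its minimum is $-1$. The other agents have loss zero, and unused coordinates are fixed at zero.

To answer a query, scan the coordinates in decreasing order of $|x_i|$ until $\chi_ix_i\ge0$ or the list ends. The last coordinate scanned gives the value and a subgradient. Each newly inspected sign ends the scan with probability at least $1/2$. Hence $K$ queries inspect at most $2K$ signs in expectation.

With probability at least $1/2$, some sign is never inspected. In that case the output has nonnegative value with conditional probability at least $1/2$. Each block thus has expected gap at least $1/4$. Rescaling to radius $D$ and Lipschitz constant $L$ gives a total gap of at least $GLD/(4\sqrt{4KG})\ge cLD\sqrt n/K$.

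### D.3. Arbitrary private protocols

We combine an alternating chain, as in [9, 22], with the passage from privacy to communication used in [23]. Two published results are needed.

*Pointer chasing* [20]. Let $S$ be even. Alice and Bob hold independent uniform maps $\pi_A,\pi_B:[S]\to[S]$. Let $q_0=1$ and $q_i=\pi_i(q_{i-1})$, where $\pi_i$ is $\pi_A$ for odd $i$ and $\pi_B$ for even $i$. A protocol with fewer than $I$ messages that finds $q_I$ with probability at least $2/3$ communicates at least $cS/I-I\log_2S$ bits.

*Message compression* [21]. With shared randomness, a message whose mutual information with the sender's input is $\iota$ bits can be simulated exactly by one message of expected length at most $\iota+\log_2(\iota+1)+5$.

Let $I:=2K+4$, and let $S$ be an even integer between $C(mK)^4$ and $2C(mK)^4$ for a large $C$. A random choice gives unit vectors $v_1,\dots,v_S$ in dimension $O(I^2\ln S)$ with $|\langle v_q,v_{q'}\rangle|\le1/(16I)$ for $q\ne q'$.

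One block consists of variables $x_1,\dots,x_I$, each in the unit ball of this space. With the constant $x_0:=v_1$, define

$$
\phi_i(x):=\max_{q\in[S]}\big\{\langle v_q,x_{i-1}\rangle-\langle v_{\pi_i(q)},x_i\rangle\big\}.
$$

Alice holds $m$ copies of $\sum_{i\text{ odd}}\phi_i$, and Bob holds $m$ copies of $\sum_{i\text{ even}}\phi_i$. Both losses are convex and $\sqrt I$-Lipschitz.

Choosing $q=q_{i-1}$ in each maximum shows that $\sum_i\phi_i(x)\ge1-\langle v_{q_I},x_I\rangle$. At $x_i=v_{q_i}$, the sum is at most $1/8$. A point with gap at most $1/8$ therefore has $\langle v_{q_I},x_I\rangle\ge3/4$. This identifies $q_I$, because $\|v_q+v_{q'}\|<3/2$ for $q\ne q'$.

Suppose that a $\mu$-GDP protocol finds such a point with probability at least $3/4$. By group privacy over $2m$ records, its transcript has at most $2m^2$ nats of information about $(\pi_A,\pi_B)$. Compress the at most $2K$ messages of Alice and Bob one at a time, conditioned on the public history. By the chain rule, their expected total length is $O(m^2+K)$.

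Stop the simulation at twenty times this bound. The success probability remains above $2/3$, which contradicts the pointer-chasing bound for our choice of $S$. The expected gap of the block is therefore at least $1/32$.

Finally, give independent blocks to

$$
G:=\min\Big\{\Big\lfloor\frac P2\Big\rfloor,\ \Big\lfloor\frac n{CK^3\ln(2mK)}\Big\rfloor\Big\}
$$

disjoint pairs of agents. Any other agents have loss zero. Once the inputs outside one pair are fixed, the server and the other agents can be simulated with shared randomness. The bound therefore applies to every block.

The product domain has radius $\sqrt{IG}$. Rescaling to radius $D$ and Lipschitz constant $L$ gives an expected total gap of at least $LD\sqrt G/(32I)$. This proves part 3. ∎
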